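# The Exact Generalization Rate of Relaxed Initialization in Non-Convex Federated Learning, with and without Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

*FedInit* is a federated method in which each client starts local training beyond the global model, on the side opposite to its previous local model. Recent stability bounds suggest that this relaxed initialization improves generalization, and that under interpolation the generalization error does not grow with the number of rounds. We determine the worst-case generalization error of *FedInit* on bounded smooth non-convex losses. Suppose that $N$ of $C$ clients are active per round, that each holds $S$ samples and takes $K$ steps of size $c/t$, and that the relaxation coefficient satisfies $0\le\beta<\min\{1,N/(C-N)\}$. After sufficiently many rounds $T$, the error is

$$\Theta\Big(\min\Big\{1,\ \frac{(NKT)^{\alpha/(1+\alpha)}}{CS}\Big\}\Big),\qquad \alpha=\frac{cKL}{1-\beta(C-N)/N}.$$

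Under partial participation, relaxation therefore increases the exponent. The lower bound concerns the generalization error itself, and it holds under interpolation with constants arbitrarily close to one. With a single client, it shows that the non-convex bound of Hardt, Recht and Singer for SGD is attained by the true generalization error.

## 1 Introduction

In federated learning (FL), a server repeatedly averages models that clients train on private data (McMahan et al., 2017). To reduce the disagreement between these models, Sun et al. (2023) and Shen et al. (2026) study *FedInit*. It adds to *FedAvg* a relaxed initialization (RI), controlled by a coefficient $\beta$.

Shen et al. (2026, Section 4.4) state two generalization bounds for $L$-smooth non-convex losses and step size $c/t$. Put $q=cKL$ and omit the scale of the loss. For a small constant $\beta$, the first bound is

$$\mathcal E_G\lesssim (1+2\beta)^{-\frac1{1+q}}\,\frac{(NKT)^{\frac q{1+q}}}{CS}.\tag{G1}$$

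Under interpolation, and for decaying coefficients $\beta_t$ with initial value $\beta_0$, the second is

$$\mathcal E_G\lesssim \frac{\exp\big(2\sum_{t\le T}\beta_t\big)}{\beta_0}\cdot\frac{cK}{CS}.\tag{G2}$$

Bound (G2) is independent of $T$ when the coefficients are summable. We ask how much RI and interpolation can improve the rate of *FedAvg*.

**Motivation.** Both bounds come from stability arguments. An unstable algorithm may still generalize, so an example of instability would not answer the question. We need a loss on which the algorithm memorizes many samples at once.

The obstacle is that the loss is bounded. Negative curvature can amplify the influence of one sample to a constant. Amplifying $m$ orthogonal influences in this way moves the model a distance $\sqrt m$ and lowers the loss by an amount of order $m$.

Our construction avoids this cost. While the influences are still tiny, the loss maps them nonlinearly onto a sphere whose radius is comparable to *one* influence. Negative curvature then inflates that sphere at constant cost, and the samples can be read off at the end.

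Our contributions are as follows.

- We prove a generalization bound for *FedInit* with a non-vanishing $\beta$ and partial participation. It rests on a conserved quantity, which shows that RI multiplies the lasting effect of each gradient by $1/(1-\beta(C-N)/N)$.
- We prove a matching lower bound in polynomial dimension. The order of (G1) is optimal when $\beta=0$ or $N=C$. When $N<C$, (G1) fails for every small constant $\beta>0$.
- The hard instances satisfy local and global interpolation on every dataset. Interpolation thus leaves the rate unchanged, and (G2) does not hold.

## 2 Related Work

**Upper bounds through stability.** Hardt et al. (2016), building on Bousquet and Elisseeff (2002), bound the generalization error of non-convex SGD on $n$ samples by $O(T^{q/(1+q)}/n)$. We use their idea of treating an initial block of steps separately. Federated stability analyses include Sun et al. (2023), Z. Sun et al. (2024) and Zeng et al. (2024). The proof of (G1) uses a compatibility condition between $\beta$ and the step sizes, and Sun and Tao (2026) note that a fixed $\beta>0$ can violate it late in training. We determine the rate in that case. Our auxiliary sequence resembles those used to analyze momentum (Yu et al., 2019).

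**Lower bounds.** Zhang et al. (2022) study the tightness of uniform stability. For non-convex losses they obtain the smaller order $T^q/n^{1+q}$ and conclude that the bound of Hardt et al. can be improved. Theorem 2 excludes such an improvement in the setting stated below. Nikolakakis et al. (2023) prove lower bounds on the generalization error itself, but their non-convex result uses non-Lipschitz losses, which avoid the obstacle described above. Writing the dataset into the iterate is an idea from non-smooth convex optimization (Amir et al., 2021; Schliserman et al., 2024). Our encoding uses the random features of Rahimi and Recht (2007) and the regularization of Lasry and Lions (1986).

**Interpolation.** The interpolation assumptions of Shen et al. (2026) are pointwise forms of the strong growth condition. That condition improves optimization rates for SGD (Vaswani et al., 2019) and Local SGD (Qin et al., 2024). We show that it gives no corresponding improvement in the worst-case generalization rate.

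## 3 Methodology

### 3.1 Preliminaries

| Symbol | Meaning |
|---|---|
| $C,\ N$ | numbers of clients and of active clients, $1\le N\le C$ |
| $S,\ n=CS$ | local and total sample sizes |
| $K,\ T$ | numbers of local steps and of rounds |
| $w^t,\ h_i^t$ | global model and latest local model of client $i$ |
| $L,\ U$ | smoothness and range of the loss $\ell(w;z)$ |

Client $i$ holds a dataset $\mathcal S_i$ of $S$ samples from a distribution $\mathcal D_i$, and all samples are independent. The empirical and population risks are

$$f_i(w)=\frac1S\sum_{z\in\mathcal S_i}\ell(w;z),\qquad f=\frac1C\sum_if_i,\qquad F(w)=\frac1C\sum_i\mathbb E_{z\sim\mathcal D_i}\ell(w;z).$$

### 3.2 Relaxed Initialization

We number the rounds from one and allow the coefficient to depend on the round.

> **FedInit** (Sun et al., 2023; Shen et al., 2026). Set $h_i^1=w^1$ for all $i$. For $t=1,\dots,T$:
>
> 1. Draw a uniformly random cohort $\mathcal N_t$ of $N$ clients.
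> 2. Each $i\in\mathcal N_t$ starts from $w_{i,0}^t=w^t+\beta_t(w^t-h_i^t)$.
> 3. For $0\le k<K$, it draws $z_{i,k}^t$ uniformly from $\mathcal S_i$ and sets $w_{i,k+1}^t=w_{i,k}^t-\frac ct\nabla\ell(w_{i,k}^t;z_{i,k}^t)$.
> 4. Active clients store $h_i^{t+1}=w_{i,K}^t$. The others keep $h_i^{t+1}=h_i^t$.
> 5. The server sets $w^{t+1}=\frac1N\sum_{i\in\mathcal N_t}w_{i,K}^t$.

All cohorts and sample indices are drawn independently. The choice $\beta_t\equiv0$ gives *FedAvg*.

## 4 Theoretical Analysis

### 4.1 Generalization Error

The excess risk considered by Shen et al. (2026) is the sum of a nonnegative optimization error and the generalization error

$$\mathcal E_G=\mathbb E\big[F(w^{T+1})-f(w^{T+1})\big].$$

We study the worst case of $\mathcal E_G$ over losses and distributions.

### 4.2 Assumptions

**Assumption 1 (Bounded smooth loss).** For every $z$, the function $\ell(\cdot;z)$ takes values in $[0,U]$ and has an $L$-Lipschitz gradient.

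This implies $\|\nabla\ell\|\le G:=\sqrt{2LU}$. The usual Lipschitz, bounded variance and bounded heterogeneity assumptions therefore hold with constant $G$.

**Assumption 2 (Local and global interpolation).** For every dataset, every $w$, every client $i$ and every $z$,

$$\|\nabla\ell(w;z)\|\le a\|\nabla f_i(w)\|,\qquad\|\nabla f_i(w)\|\le b\|\nabla f(w)\|.$$

**Assumption 3 (Relaxation).** For some $B\ge0$ and all $t\ge1$, we have $|\beta_t-\beta|\le B/t$, where $0\le\beta<1$ and $\beta(C-N)<N$.

This covers constant coefficients. With $\beta=0$, it also covers every nonnegative, nonincreasing, summable sequence. Define

$$g=\frac{N}{N-\beta(C-N)},\qquad\alpha=g\,cKL,\qquad m=(NKT)^{\frac{\alpha}{1+\alpha}},\qquad\mathcal R=\min\Big\{1,\frac m{CS}\Big\}.$$

We call a constant *structural* if it depends only on $C,N,K,cL$ and the sequence $(\beta_t)$. In particular, it does not depend on $T$, $S$, the loss or the dimension.

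### 4.3 Generalization Analysis

The two theorems are proved in Appendices A and B.

**Theorem 1 (Upper bound).** *Under Assumptions 1 and 3, there is a structural $T_0$ such that, for all $T\ge T_0$ and $S\ge1$,*

$$|\mathcal E_G|\le6\,U\,\mathcal R .$$

**Theorem 2 (Lower bound).** *Let Assumption 3 hold, and fix $c,L,U>0$ and $a,b>1$. There are $c_\star>0$ and $T_0$, depending only on $a,b$ and the structural parameters, with the following property. For all $T\ge T_0$ and $S\ge1$, there are a loss satisfying Assumptions 1 and 2 and a distribution shared by all clients such that*

$$\mathcal E_G\ge c_\star\,U\,\mathcal R .$$

*The dimension is polynomial in $S$ and $T$. If $\beta_t\equiv\beta$, then $c_\star$ depends only on $\alpha,a,b$.*

| Setting | Bound of Shen et al. (2026) | Worst-case order, capped at 1 |
|---|---|---|
| $\beta_t\equiv0$ | $(NKT)^{q/(1+q)}/n$ | the same |
| constant $\beta>0$, $N<C$ | $(NKT)^{q/(1+q)}/n$ | $(NKT)^{gq/(1+gq)}/n$, with $g>1$ |
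| interpolation, summable decaying $\beta_t$ | $1/n$ | $(NKT)^{q/(1+q)}/n$ |

**Remark 1 (FedAvg and SGD).** For $\beta_t\equiv0$ and fixed $q$, the order of (G1) is exact in $N,K,T,C$ and $S$. Taking $C=N=K=1$ shows that the bound of Hardt et al. (2016) is tight for the generalization error.

**Remark 2 (Effect of RI).** *FedInit* with step constant $c$ has the worst-case rate of *FedAvg* with step constant $gc$. Under full participation $g=1$, so RI can change only the constant. With 10% participation and $\beta=0.08$, we have $g\approx3.6$.

For an explicit separation, take $NKT\asymp n^{1+1/\alpha}$. Then *FedInit* has constant error on some instance. By Theorem 1, *FedAvg* with the same steps has error $O(n^{-(1-1/g)/(1+q)})$ on every instance.

**Remark 3 (Why the earlier bounds differ).** The proof of (G1) requires $1+2\beta$ to be at most the ratio of the expansion factors of consecutive rounds. For step size $c/t$, this forces $\beta=O(T^{-2})$. The proof of (G2) omits the factor $1+cL/t$ on steps where the two coupled runs draw the same sample. Theorem 2, with $S\ge m$ and $T\to\infty$, shows that no other proof can recover these bounds as stated.

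### 4.4 Divergence Term

Shen et al. (2026) measure consistency by $\Delta^t=\frac1C\sum_i\mathbb E\|h_i^t-w^t\|^2$.

**Proposition 3.** *Under Assumptions 1 and 3, $\Delta^t\le MU/(Lt^2)$ for a structural constant $M$.*

**Remark 4.** This applies to the instances of Theorem 2. Identically distributed clients can therefore satisfy interpolation, have divergence $O(t^{-2})$, and still incur a constant generalization error.

## 5 Conclusion

The worst-case generalization error of *FedInit* with step size $c/t$ is governed by the exponent $\alpha$. Relaxation increases this exponent under partial participation, and interpolation does not change it.

These results are worst-case and asymptotic in $T$. The hard loss depends on $T$ and $S$, its training error at round $T$ is not small, and we have not optimized $c_\star$. The results do not conflict with the reported accuracy gains of RI, since test accuracy also reflects optimization.

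## Appendix A. Proof of the Upper Bound

### A.1 Notation

The letters $M,M',M''$ denote structural constants, and $\|\cdot\|_2$ is the $L^2$ norm over the cohorts. We draw cohorts for all $t\ge1$. Let $e_j^t=w_{j,K}^t-w_{j,0}^t$ be the displacement of an active client. Define $w_{i,0}^t$ by step 2 for inactive clients too, and put $w_{0,0}^t=w^t$.

Since $t/s\le1+t-s$, for fixed $\rho\in(0,1)$ and $\kappa>0$ we have

$$\sum_{s\le t}\rho^{t-s}s^{-\kappa}=O(t^{-\kappa}).\tag{1}$$

A *free round* is a round in which all gradients are zero. It acts linearly and identically on each coordinate, so we study it on scalars. Put

$$p=\frac NC,\qquad\omega=p-\beta(1-p)=\frac pg\in(0,p],$$

$$d_i=w-h_i,\qquad u=\frac1C\sum_id_i,\qquad J=w+\frac\beta\omega u .$$

### A.2 Key Lemmas

**Lemma 1 (Free rounds).** *Let $\mu$ be the mean of $d_i$ over the cohort. A free round with coefficient $\beta_t$ changes $J$ by $g(\beta_t-\beta)\mu$.*

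*Moreover, let $\Pi_{t,s}$ be the matrix by which the free rounds $s+1,\dots,t-1$ act on $d$. For a structural $\rho<1$,*

$$(\mathbb E\|\Pi_{t,s}\|^2)^{1/2}\le M\rho^{t-s}.$$

*Proof.* The round gives $w^+=w+\beta_t\mu$. Active clients get $d_i^+=\beta_t(\mu-d_i)$, and inactive clients get $d_i^+=d_i+\beta_t\mu$. Hence

$$u^+=u-\big(p-\beta_t(1-p)\big)\mu .$$

The first claim follows from $1+\beta(1-p)/\omega=g$.

For the second claim, first take $\beta_t=\beta$, and let $V=\frac1C\sum_i(d_i-u)^2$. Then $\mathbb E\mu=u$ and $\operatorname{Var}\mu=\nu V$, where $\nu=\frac{C-N}{N(C-1)}$, or $\nu=0$ if $N=C$. Thus

$$\mathbb E(u^+)^2=(1-\omega)^2u^2+\omega^2\nu V .$$

The number $V^+$ is the empirical variance of the values $h_i^+-w$. These equal $\beta d_i$ on the cohort and $-d_i$ elsewhere. Their mean is $p(1+\beta)\mu-u$, and their expected mean square is $(1-p+p\beta^2)(u^2+V)$. Therefore

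$$\mathbb EV^+=p(1-p)(1+\beta)^2u^2+\big[1-p(1-\beta^2)-\nu p^2(1+\beta)^2\big]V .$$

Let $Q=V+g(1+\beta)^2u^2$. Using $g\omega=p$ and $\omega\le p\le1$, we obtain

$$\mathbb EQ^+\le Q-p^2(1+\beta)^2u^2-p(1-\beta^2)V\le\rho_0^2Q$$

for some $\rho_0<1$.

The function $\sqrt Q$ is a norm on $\mathbb R^C$, and the update is affine in $\beta_t$. For general $\beta_t$ it follows that $(\mathbb EQ^+)^{1/2}\le(\rho_0+M/t)\sqrt Q$. Only finitely many of these factors exceed $\rho=(1+\rho_0)/2$. Iterating from each basis vector proves the claim. ∎

Fix $s$ and $j\in\mathcal N_s$. Start the free recursion in round $s+1$ from $w=1$, $h_j=N$, and $h_i=0$ for $i\ne j$. Denote its values at the start of round $t$ by $J^t(s,j)$ and $d_i^t(s,j)$. Let $\Gamma_i^t(s,j)$ be the corresponding value of $w+\beta_td_i$, with $d_0=0$.

A real round is a free round followed by adding $e_j^s$ to $h_j$ and $e_j^s/N$ to $w$, for each active $j$. The initial state is fixed by free rounds. By superposition,

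$$w_{i,0}^t=w^1+\frac1N\sum_{s<t}\sum_{j\in\mathcal N_s}\Gamma_i^t(s,j)\,e_j^s,\qquad0\le i\le C.\tag{2}$$

**Lemma 2 (Response to one displacement).** *We have $J^{s+1}(s,j)=g$. There are variables $X_{t,s}$, depending only on $\mathcal N_{s+1},\dots,\mathcal N_{t-1}$, with $\|X_{t,s}\|_2\le M\rho^{t-s}$ and, for all $i,j$,*

$$|d_i^t|\le X_{t,s},\qquad|\Gamma_i^t-J^t|\le X_{t,s},\qquad|J^{t+1}-J^t|\le X_{t,s}/t .$$

*If $\beta_t\equiv\beta$, then $J^t\equiv g$.*

*Proof.* Initially $u=1-p$, so $J=g$. By Lemma 1 and Assumption 3, each of $|d_i^t|$, $|\Gamma_i^t-J^t|$ and $t|J^{t+1}-J^t|$ is at most a structural multiple of $\|d^t\|$. Take $X_{t,s}$ to be a sufficiently large structural multiple of $\|\Pi_{t,s}\|$. The last statement is immediate from Lemma 1. ∎

*Proof of Proposition 3.* We have $\|e_j^s\|\le qG/(Ls)$. Superposition and Lemma 2 give

$$\|w^t-h_i^t\|\le\frac{qG}L\sum_{s<t}\frac{X_{t,s}}s .$$

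Apply Minkowski's inequality and (1). ∎

### A.3 Bounding the Stability

Let $\mathcal G$ be the expectation of $F(w^{T+1})-f(w^{T+1})$ conditional on all cohorts. We prove the stronger statement

$$\|\mathcal G\|_2\le6U\mathcal R,\tag{3}$$

which is also needed for the lower bound.

Choose one of the $n$ dataset positions uniformly, and replace its sample $z^\star$ by an independent copy. Tildes denote the run on the new dataset with the same cohorts and indices. By exchangeability,

$$\mathcal G=\mathbb E\big[\ell(\tilde w^{T+1};z^\star)-\ell(w^{T+1};z^\star)\mid\text{cohorts}\big].$$

Given the cohorts, each draw hits the chosen position with probability $1/n$. Let $t_0=\lceil m/(NK)\rceil$, and let $H$ be the event that no hit occurs in the first $t_0$ rounds. Define

$$D_t=\mathbb E\Big[\mathbf 1_H\max_{0\le i\le C}\|w_{i,0}^t-\tilde w_{i,0}^t\|\ \Big|\ \text{cohorts}\Big],$$

$$E_t=\mathbb E\Big[\frac{\mathbf 1_H}N\sum_{j\in\mathcal N_t}\|e_j^t-\tilde e_j^t\|\ \Big|\ \text{cohorts}\Big].$$

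Then $E_t=0$ for $t\le t_0$, and

$$|\mathcal G|\le UNKt_0/n+GD_{T+1}.\tag{4}$$

Let $\eta=c/t$. Unrolling the $K$ local steps and using smoothness gives

$$\|e_j^t-\tilde e_j^t\|\le\big((1+\eta L)^K-1\big)\|w_{j,0}^t-\tilde w_{j,0}^t\|+2\eta G(1+\eta L)^K\cdot\#\{\text{hits by }j\text{ in round }t\}.$$

With $\iota=2G/(Ln)$, this implies

$$E_t\le\frac qte^{q/t}(D_t+\iota).\tag{5}$$

By Lemma 2,

$$|\Gamma_i^t(s,j)|\le g+X_{t,s}+\sum_{s<t'<t}X_{t',s}/t' .$$

The right side is independent of $E_s$, which depends only on the first $s$ cohorts. Hence (2) yields

$$\|D_t\|_2+\iota\le Z_t+M\sum_{s<t}\rho^{t-s}\|E_s\|_2,\qquad Z_t:=\iota+\sum_{s<t}\Big(g+\frac Ms\Big)\|E_s\|_2 .$$

Let $M'=2Mqe^q\sup_t\,t\sum_{s<t}\rho^{t-s}/s$, which is finite by (1). For large $T$ we have $M'\le t_0<T$. We claim that

$$\|D_t\|_2+\iota\le(1+M'/t)Z_t\qquad(t>t_0).$$

Indeed, if this holds in the earlier rounds, then (5) and the monotonicity of $Z_t$ give $\|E_s\|_2\le2qe^qZ_t/s$. Substituting this bound proves the claim for round $t$.

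Using (5) again, we get $Z_{t+1}\le Z_t\exp(\alpha/t+M''/t^2)$. Since $Z_{t_0+1}=\iota$ and $t_0\to\infty$ as $T\to\infty$,

$$\|D_{T+1}\|_2\le(1+o(1))\,\iota\,(T/t_0)^\alpha\le(1+o(1))\,\iota\,m .$$

Finally, $G\iota=4U/n$, so (4) gives $\|\mathcal G\|_2\le(5+o(1))Um/n$. Together with $|\mathcal G|\le U$, this proves (3) and Theorem 1. ∎

## Appendix B. Proof of the Lower Bound

### B.1 Notation

It suffices to treat $L=1$ and $U=35$. The general case follows by using the loss $\frac U{35}\ell(w\sqrt{35L/U};z)$, which turns the step constant $c$ into $cL$. By translating the loss, we may also choose the initial point.

We first fix a small $\varepsilon>0$, then a failure probability $\delta>0$, and then let $T\to\infty$. Constants in $O_*(\cdot)$ are **absolute**. The symbols $O(\cdot)$ and $o(\cdot)$ may depend on $\varepsilon$, $\delta$ and the structural parameters. All estimates are uniform in $S$, the data and the sample indices.

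The *force* on a block of coordinates means that block of $-\nabla\ell$.

### B.2 Key Lemmas

**Lemma 3 (Shadow sequence).** *There is an event $\mathcal A$, determined by the cohorts and of probability at least $1-\delta$, on which the following holds. The limits $J^\infty(t,j)$ exist, and*

$$\lambda_{t,j}:=\frac{cJ^\infty(t,j)}{Nt}=\frac{\alpha}{NKt}\big(1+O(t^{-1/4})\big).$$

*Define*

$$\bar w^1=w^1,\qquad\bar w^{t+1}=\bar w^t-\sum_{j\in\mathcal N_t}\sum_{k<K}\lambda_{t,j}\nabla\ell(w_{j,k}^t;z_{j,k}^t).$$

*Restrict all vectors to any block of coordinates, and let $F_s$ bound the forces on that block in round $s$. With $\varrho=\sqrt\rho$,*

$$\|w_{i,k}^t-\bar w^t\|=O\Big(\sum_{s\le t}\varrho^{t-s}s^{-1/4}F_s\Big).\tag{6}$$

*Here $F_t$ need only bound the first $k$ forces of client $i$. The estimate also holds for $w^t$.*

*Proof.* Let $\mathcal A$ be the event that $X_{t,s}\le Ws^{3/4}\varrho^{t-s}$ for all $s<t$. By Chebyshev's inequality,

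$$\mathbb P(\mathcal A^c)\le\frac{M^2}{W^2}\sum_{s<t}s^{-3/2}\rho^{t-s}\le\delta$$

for large $W$. On $\mathcal A$, Lemma 2 gives

$$J^\infty(s,j)=g+O(s^{-1/4}),\qquad|\Gamma_i^t(s,j)-J^\infty(s,j)|=O(s^{3/4}\varrho^{t-s}).$$

Insert these estimates in (2), using $\|e_j^s\|\le cKF_s/s$. The local steps of round $t$ contribute at most $cKF_t/t$. ∎

By (1), if all previous forces on a block are at most $F$, the error in (6) is $O(t^{-1/4}F)$.

Put $\lambda_t=K\sum_j\lambda_{t,j}=\alpha/t+O(t^{-5/4})$. For large $t$ the weights are positive, so $\bar w^t$ moves by $\lambda_t$ times a convex combination of the forces in round $t$. Also,

$$\sum_{s<t}\lambda_s=\alpha\log t+\Xi+O(t^{-1/4})\tag{7}$$

for a random variable $\Xi$ that is bounded on $\mathcal A$. Since $\delta$ is arbitrary, $\Xi$ is defined almost surely. Its law does not depend on $\delta$, $T$ or $S$.

Fix a number $\Xi_0$ such that

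$$\mathcal B=\{|\Xi-\Xi_0|\le\varepsilon\}\quad\text{has probability }p_0>0 .$$

For constant $\beta_t$, the variable $\Xi$ is deterministic and we take $p_0=1$.

**Lemma 4 (Lifting to a sphere).** *Let $D_1\ge1$ be an integer, $Y\ge1$, and $D_2=\lceil420D_1^4\log(41Y)\rceil$. There is a smooth map $\phi$ from $\mathbb R^{D_1}$ to the unit sphere of $\mathbb R^{2D_2}$ whose first two derivatives have operator norm at most $2$, and such that*

$$\|\phi(y)-\phi(y')\|\ge1\quad\text{whenever }2\le\|y-y'\|\le2Y .$$

*Proof.* Take independent standard Gaussian vectors $\xi_k$, and let

$$\phi(y)=D_2^{-1/2}\big(\cos\langle\xi_k,y\rangle,\ \sin\langle\xi_k,y\rangle\big)_{k\le D_2}.$$

The average of the tensors $\xi_k^{\otimes4}$ has mean squared Frobenius error at most $\mathbb E\|\xi_1\|^8/D_2\le105D_1^4/D_2\le1/4$. With probability at least $3/4$, it follows that

$$\frac1{D_2}\sum_k\langle\xi_k,v\rangle^4\le4\|v\|^4\quad\text{for all }v .$$

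Both derivative bounds follow from this by Cauchy–Schwarz.

Next, $\langle\phi(y),\phi(y')\rangle=\mathsf k(y-y')$, where $\mathsf k(v)=D_2^{-1}\sum_k\cos\langle\xi_k,v\rangle$. On the annulus $2\le\|v\|\le2Y$, its expectation is at most $e^{-2}<0.14$. The annulus has a $0.1$-net with at most $(41Y)^{D_1}$ points. By Hoeffding's inequality, $\mathsf k\le0.3$ on this net except with probability at most $(41Y)^{D_1}e^{-0.0128D_2}<1/4$.

When both events occur, $\mathsf k$ is $2$-Lipschitz, so $\mathsf k\le1/2$ on the annulus. This gives the separation. ∎

**Lemma 5 (Smooth indicators).** *For every nonempty subset $\mathcal K$ of a Euclidean space, there is a $32$-smooth, $4$-Lipschitz function $R$ with values in $[0,1]$ such that $R=1$ at distance at most $1/2$ from $\mathcal K$, and $R=0$ at distance at least $5/4$.*

*Proof.* We use the following result of Lasry and Lions (1986). If $\varphi$ is bounded and $1$-Lipschitz, then

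$$\tilde\varphi(x)=\sup_u\inf_v\big[\varphi(v)+\|u-v\|^2-2\|x-u\|^2\big]$$

is $1$-Lipschitz and $4$-smooth, and $\varphi-\frac14\le\tilde\varphi\le\varphi$.

Let $\psi(u)$ equal $0$ for $u\le0$, $2u^2$ on $[0,\frac12]$, $1-2(1-u)^2$ on $[\frac12,1]$, and $1$ for $u\ge1$. Then

$$0\le\psi'\le2,\qquad|\psi''|\le4,\qquad(\psi')^2\le8(1-\psi).\tag{8}$$

Take $\varphi=\min\{2,\operatorname{dist}(\cdot,\mathcal K)\}$ and $R=1-\psi(2\tilde\varphi-1)$. ∎

### B.3 The Hard Instance

**Parameters.** In this appendix, set

$$\gamma=\Big(\frac{\alpha\varepsilon^2}{9e^{19+3/\alpha}}\Big)^{\frac1{1+\alpha}},\qquad t_0=\Big\lfloor\frac{\gamma m}{NK}\Big\rfloor,\qquad r=\frac{e^{19}}\varepsilon\Big(\frac{t_0}T\Big)^\alpha,\qquad D_1=\Big\lceil\frac{nT}{r^2}\Big\rceil .$$

As $T\to\infty$, both $t_0$ and $T/t_0$ tend to infinity. Since $(m/NKT)^\alpha=1/m$, we have $1/r=O(t_0)$ and

$$3r\le\frac{\alpha\varepsilon e^{-3/\alpha}}{3\gamma m}\longrightarrow0 .\tag{9}$$

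Samples are uniform on $\{1,\dots,D_1\}$. The model is $w=(\theta,y,x)\in\mathbb R\times\mathbb R^{D_1}\times\mathbb R^{2D_2}$, where $D_2$ and $\phi$ come from Lemma 4 with $Y=1/r$. The coordinate $\theta$ is a clock, $y$ records samples, and $x$ carries the lifted record.

**Clock.** Put $v_0=t_0^{-\alpha/2}$. Let $v$ be the piecewise linear function through

$$(-4,0),\quad(-3,v_0),\quad(v_0-1,v_0),\quad(0,1),\quad(22,1),\quad(23,0),$$

extended by zero. It is $1$-Lipschitz, and $P(\theta)=\int_{-\infty}^\theta v$ lies in $[0,27]$. The clock operates three gates:

$$\chi_1(\theta)=\psi(\theta)-\psi(\theta-4),\quad\chi_2(\theta)=\psi(\theta-8)-\psi(\theta-9),\quad\chi_3(\theta)=\psi\Big(\frac{\theta-12}8\Big).$$

The gate $\chi_1$ is supported on $[0,5]$ and equals $1$ on $[1,4]$. The gate $\chi_2$ is supported on $[8,10]$ and has integral $1$. The gate $\chi_3$ rises from $0$ to $1$ on $[12,20]$, where its integral is $4$.

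**Amplifier and readout.** Define

$$A(x)=\int_0^{\|x\|}\min\{u,1,(7-u)_+\}\,du,\qquad\pi(x)=\frac x{\sqrt{1+\|x\|^2}}.$$

Let $R_z$ be the function of Lemma 5 for the set

$$\mathcal K_z=\{4\phi(y/r):\ \|y\|\le1,\ y_z\ge3r\},$$

and put $A_z=A+\varepsilon R_z$. At any point, only a few readouts are active:

$$\sum_zR_z(x)\le r^{-2}\quad\text{for every }x.\tag{10}$$

To see this, suppose $R_z(x)>0$ and $R_{z'}(x)>0$. There are $y,y'$ in the unit ball, with $y_z\ge3r$ and $y'_{z'}\ge3r$, whose images under $4\phi(\cdot/r)$ lie within $5/4$ of $x$. Lemma 4 forces $\|y-y'\|<2r$, so $y_{z'}>r$. The fixed vector $y$ has at most $r^{-2}$ such coordinates.

**Loss.** Define

$$\ell(w;z)=34-P(\theta)-\underbrace{\varepsilon\chi_1(\theta)\sin y_z}_{\text{record}}-\underbrace{\varepsilon r^2\chi_2(\theta)\big\langle\phi(y/r),\pi(x/r)\big\rangle}_{\text{lift}}-\underbrace{\chi_3(\theta)A_z(x)}_{\text{amplify and read}}.$$

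**Lemma 6 (Admissibility).** *If $\varepsilon$ is small in terms of $a,b$ and $T$ is large, this loss satisfies Assumptions 1 and 2 with $L=1$ and $U=35$. The force on the clock always lies in $[0,3]$.*

*Proof.* The gradients are locally Lipschitz, so it suffices to bound Hessians almost everywhere. The Hessian of $A$ has norm at most $1$. On the annulus $2\le\|x\|\le6$, which contains the support of $R_z$, its norm is at most $1/2$. For $\varepsilon\le1/64$, the function $A_z$ is therefore $1$-smooth, with $0\le A_z\le7$ and $\|\nabla A_z\|\le2$. The ranges of the loss and of the clock force follow directly.

For smoothness there are four regions.

- For $\theta<0$, only $P$ varies.
- For $0<\theta<12$, $P$ is affine and the remaining Hessian is $O_*(\varepsilon)$. Here we use $r\le1$ and the absolute bounds on $\phi$, $\pi$ and their first two derivatives.
- For $\theta>20$, the loss is a sum of $1$-smooth functions of separate blocks.
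- For $12<\theta<20$, (8) gives $|\chi_3''|\le1/16$ and $8(\chi_3')^2\le1-\chi_3$. In a direction $(\dot\theta,\dot y,\dot x)$, the Hessian form is bounded in absolute value by
$$\tfrac7{16}\dot\theta^2+4\chi_3'|\dot\theta|\|\dot x\|+\chi_3\|\dot x\|^2\le\tfrac{15}{16}\dot\theta^2+\big(8(\chi_3')^2+\chi_3\big)\|\dot x\|^2\le\dot\theta^2+\|\dot x\|^2 .$$

For interpolation, let $\ell_0$ be the loss without the two terms $\varepsilon\chi_1\sin y_z$ and $\varepsilon\chi_3R_z$. The gradient of these terms has norm at most $5\varepsilon$. It vanishes outside the following regions:

- $0\le\theta\le5$ or $12\le\theta\le20$, where $\partial_\theta\ell_0\le-1$;
- $\theta\ge20$ and $2\le\|x\|\le6$, where $\|\nabla_x\ell_0\|=1$.

Thus $\|\nabla\ell(w;z)-\nabla\ell_0(w)\|\le5\varepsilon\|\nabla\ell_0(w)\|$ everywhere. Every average of sample gradients has norm between $(1-5\varepsilon)\|\nabla\ell_0\|$ and $(1+5\varepsilon)\|\nabla\ell_0\|$. Assumption 2 holds once $\frac{1+5\varepsilon}{1-5\varepsilon}\le\min\{a,b\}$. ∎

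**Initial point.** On $[-3,22]$, let $\Phi(\theta)=\int_0^\theta du/v(u)$, so that $\Phi(\theta)=\theta$ for $\theta\ge0$. Define the training time

$$\tau_t=\sum_{s<t}\lambda_s-\alpha\log t_0-\Xi_0,$$

and let $t[u]$ be the first round with $\tau_t\ge u$. The number $\tau_1$ is deterministic. We start from

$$w^1=(\Phi^{-1}(\tau_1),0,0).$$

Since $\Phi(v_0-1)=-\frac\alpha2\log t_0$, the initial clock is

$$\theta^1=v_0-1-v_0\big(\tfrac\alpha2\log t_0+O(1)\big)\in[-2,-1].\tag{11}$$

### B.4 Following the Trajectory

Write $\bar w^t=(\bar\theta^t,\bar y^t,\bar x^t)$. A *local* value is a block of some $w_{i,k}^t$. Step 1 holds on $\mathcal A$, and Steps 2–4 hold on $\mathcal A\cap\mathcal B$.

**Step 1: the clock keeps time.** Let $t_1=\lfloor t_0^{1/4}\rfloor$. As long as all clock forces have equaled $v_0$, we have $\bar\theta^t=\theta^1+v_0(\tau_t-\tau_1)$. By (6), the local clocks are within $O(v_0)$ of this value. For $t\le t_1$, (7) gives

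$$-O(1)\le\tau_t-\tau_1\le\tfrac\alpha4\log t_0+O(1).$$

By (11) and induction, all local clocks remain in $[-3,v_0-1]$ through round $t_1$. Hence $\Phi(\bar\theta^{t_1})=\tau_{t_1}$.

From round $t_1$ onward the weights are positive, so $\bar\theta^t$ is nondecreasing. Consider rounds with $\bar\theta^t\le11.5$. In these rounds $\bar v_t=v(\bar\theta^t)$ is also nondecreasing.

Suppose all previous clock forces are at most $2\bar v_t$. By (6), the next local clock is within $O(t^{-1/4}\bar v_t)$ of $\bar\theta^t$. The record and lift terms add $O_*(\varepsilon)$ to its force, and only when $\theta\ge0$. The force is therefore

$$\bar v_t\Big(1+O(t^{-1/4})+O_*(\varepsilon)\mathbf 1\{\bar\theta^t\ge-\tfrac12\}\Big).$$

This is at most $2\bar v_t$, which closes the induction.

Between $\bar\theta^t$ and $\bar\theta^{t+1}$, the speed $v$ changes by a factor $1+O(1/t)$. Consequently,

$$\Phi(\bar\theta^{t+1})-\Phi(\bar\theta^t)=\lambda_t\Big(1+O(t^{-1/4})+O_*(\varepsilon)\mathbf 1\{\bar\theta^t\ge-\tfrac12\}\Big).$$

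The first error sums to $o(1)$. Each round counted by the indicator advances $\bar\theta^t$ by at least $\lambda_t/4$, so the second error sums to $O_*(\varepsilon)$. Thus $\Phi(\bar\theta^t)=\tau_t+O_*(\varepsilon)$ through round $t[11]$. For small $\varepsilon$ and large $T$, we conclude:

- before round $t[-1]$, all local clocks are negative;
- from $t[-1]$ until $t[0]$, they are at most $O_*(\varepsilon)$;
- from $t[0]$ to $t[11]$, they equal $\tau_t+O_*(\varepsilon)$;
- from $t[11]$ onward, all local and global clocks exceed $10$.

We have $t[11]<T$, because $\tau_{T+1}\to\infty$ uniformly on $\mathcal A$.

**Step 2: samples are recorded.** On $\mathcal A\cap\mathcal B$, (7) gives

$$\tau_t=\alpha\log(t/t_0)+O_*(\varepsilon)\qquad(t\ge t_1).\tag{12}$$

Before round $t[7]$ there is no force on $x$. The only force on $y$ is $\varepsilon\chi_1(\theta)\cos y_z$ in coordinate $z$, and it vanishes unless $t[-1]\le t<t[6]$. Hence $\|\bar y^t\|\le8\varepsilon$, and by (6) all local $y$ have norm at most $1$. All these forces are therefore nonnegative.

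Let

$$I=\{t:\ 2\le\alpha\log(t/t_0)\le3\},\qquad y^\star=\bar y^{t[6]},\qquad\phi^\star=\phi(y^\star/r).$$

In rounds $t\in I$ we have $\chi_1=1$, so each recording force is at least $\varepsilon/2$. If the value $z$ is drawn in such a round, then (9) gives

$$y_z^\star\ge\frac\varepsilon2\cdot\frac{\alpha(1-o(1))}{NKt_0e^{3/\alpha}}\ge3r .$$

Since $\|y^\star\|\le1$, we obtain

$$4\phi^\star\in\mathcal K_z\quad\text{for every }z\text{ drawn during }I.\tag{13}$$

**Step 3: the record is lifted.** For $t[6]\le t<t[11]$, the forces on $y$ and $x$ have norms at most $2\varepsilon r$ and $\varepsilon r$. For $t\ge t[7]$, the earlier recording forces contribute $O(\varrho^{t[7]-t[6]})$ to (6). This is $o(r)$, because $t[7]-t[6]$ is of order $t_0$ and $1/r=O(t_0)$.

Thus, for $t[7]\le t<t[11]$, all local values satisfy $y=y^\star+O_*(\varepsilon r)$ and $x=O_*(\varepsilon r)$. The derivative of $\pi$ at zero is the identity, so every force on $x$ equals

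$$\varepsilon r\big(\chi_2(\tau_t)\phi^\star+O_*(\varepsilon)\big).$$

Summing with the weights $\lambda_t=o(1)$ and using $\int\chi_2=1$, we get

$$\bar x^{t[11]}=\varepsilon r\big(\phi^\star+O_*(\varepsilon)\big).\tag{14}$$

**Step 4: the lifted record is amplified.** For $t\ge t[11]$, the force on $x$ is $\chi_3(\theta)\nabla A_z(x)$. Its norm is at most $\|x\|$, since $A_z$ is $1$-smooth and $\nabla A_z(0)=0$.

Put $\zeta_t=\varepsilon re^{\tau_t-11}$. Suppose all previous forces on $x$ are at most $3\zeta_t$, as is true at round $t[11]$. Then (6) places the next local $x$ within $O(t^{-1/4}\zeta_t)$ of $\bar x^t$, and

$$\|\bar x^{t+1}\|\le e^{\lambda_t}\|\bar x^t\|+O(t^{-5/4})\zeta_t .$$

Divide by $\zeta_{t+1}=e^{\lambda_t}\zeta_t$ and sum, starting from (14). This gives $\|\bar x^t\|\le2\zeta_t$. All local $x$ then have norm at most $3\zeta_t$, which closes the induction.

While $\tau_t\le21$, we have $\zeta_t=o(1)$, so the clock force is $1+o(1)$. The local clocks therefore equal $\tau_t+O_*(\varepsilon)$ through round $t[21]$, and they exceed $20$ afterward.

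The readout force vanishes unless $3\zeta_t\ge2$. In that case its norm is at most $4\varepsilon\le6\varepsilon\zeta_t$. Every force on $x$ consequently equals

$$\chi_3(\tau_t)\nabla A(\bar x^t)+\zeta_t\Big(O(t^{-1/4})+O_*(\varepsilon)\,\sigma_t\Big),\qquad\sigma_t:=\mathbf 1\{\tau_t\le21\text{ or }\zeta_t\ge\tfrac23\}.\tag{15}$$

By (12), $\zeta_{T+1}=e^{8+O_*(\varepsilon)}$. Hence $\sum_{t[11]\le t\le T}\lambda_t\sigma_t=O_*(1)$.

We compare $\bar x^t$ with the solution of

$$\varsigma'(\tau)=\chi_3(\tau)\min\{\varsigma(\tau),1\},\qquad\varsigma(11)=\varepsilon r .$$

For $\tau\ge20$, this solution equals $\varepsilon re^{\tau-16}$ until it reaches $1$, and it then grows at unit speed. It reaches $1$ at time $\alpha\log(T/t_0)-3$. By (12),

$$\varsigma(\tau_{T+1})=4+O_*(\varepsilon).$$

Up to that time, the curve $\varsigma(\tau)\phi^\star$ solves $x'=\chi_3(\tau)\nabla A(x)$. Its one-step Euler error is $O_*(\lambda_t^2\zeta_t)$. Let $\mathrm{err}_t=\|\bar x^t-\varsigma(\tau_t)\phi^\star\|$. Since $\nabla A$ is $1$-Lipschitz, (15) gives

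$$\frac{\mathrm{err}_{t+1}}{\zeta_{t+1}}\le\frac{\mathrm{err}_t}{\zeta_t}+O(t^{-5/4})+O_*(\varepsilon)\lambda_t\sigma_t .$$

Starting from (14), we obtain $\mathrm{err}_{T+1}=O_*(\varepsilon)$. One more use of (6) shows that, for $\varepsilon$ below an absolute constant and $T$ large,

$$\theta^{T+1}>20,\qquad\|x^{T+1}-4\phi^\star\|\le\tfrac12 .\tag{16}$$

### B.5 Bounding the Generalization Error

On $\mathcal A$, the final clock exceeds $10$, so only the readout depends on the sample. Therefore

$$F(w^{T+1})-f(w^{T+1})=\varepsilon\chi_3(\theta^{T+1})\Big[\frac1n\sum_i\sum_{z\in\mathcal S_i}R_z(x^{T+1})-\frac1{D_1}\sum_{z=1}^{D_1}R_z(x^{T+1})\Big].$$

The first average is nonnegative. By (10), the second is at most $1/(nT)\le\mathcal R/T$.

On $\mathcal A\cap\mathcal B$, (13) and (16) give $\chi_3(\theta^{T+1})=1$ and $R_z(x^{T+1})=1$ for every $z$ drawn during $I$. The first average is then at least the fraction of dataset positions drawn during $I$.

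For large $T$, the deterministic window $I$ contains at least $t_0/\alpha$ rounds. Let $\mathcal P$ be the event that every client is active in at least $N|I|/(2C)$ of them. By the law of large numbers, $\mathbb P(\mathcal P)\to1$. Given cohorts in $\mathcal P$, each position is drawn during $I$ with probability at least

$$1-\exp\Big(-\frac{NK|I|}{2n}\Big)\ge1-\exp\Big(-\frac{\gamma m}{3\alpha n}\Big)\ge c'\mathcal R,\qquad c':=1-e^{-\gamma/(3\alpha)}.$$

The events $\mathcal A,\mathcal B,\mathcal P$ depend only on the cohorts. On $\mathcal A$ we therefore have

$$\mathcal G\ge\varepsilon c'\mathcal R\,\mathbf 1_{\mathcal B\cap\mathcal P}-\mathcal R/T .$$

For the complement, Cauchy–Schwarz and (3) give $|\mathbb E[\mathcal G\mathbf 1_{\mathcal A^c}]|\le210\sqrt\delta\,\mathcal R$. Altogether,

$$\mathcal E_G\ge\Big(\varepsilon c'(p_0-\delta)-210\sqrt\delta-o(1)\Big)\mathcal R .$$

None of $\varepsilon,c',p_0$ depends on $\delta$. Choose $\delta$ small and then $T$ large, so that the bracket is at least $\varepsilon c'p_0/2$. Undoing the normalization proves Theorem 2 with

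$$c_\star=\varepsilon c'p_0/70 .$$

For constant $\beta_t$ we have $p_0=1$, so $c_\star$ depends only on $\alpha,a,b$. The dimension $1+D_1+2D_2$ is polynomial in $S$ and $T$. ∎
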